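# Valid Slicing Laws for the Sliced Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced Stein discrepancy (SSD) compares a distribution with a target by projecting the score onto a direction $r$ and the sample onto a direction $g$. It is known to separate smooth densities when the two directions are independent and uniform, and when they are equal. We ask which joint laws of $(r,g)$ have this property. We first give a linear-algebraic condition that guarantees separation from every probability measure that integrates the score. Our main result is a converse. In dimension $D\ge3$, let $r=\rho(g)$ be any smooth odd rule with $r\cdot g>0$. Then SSD is valid if and only if the test directions cover all lines and $\rho(g)=Ag/|Ag|$ for a matrix $A$. For every other rule, however close to $r=g$, we construct two densities with bounded scores, zero discrepancy, and total variation distance arbitrarily close to one. We also classify all laws with independent directions. The results hold equally for the kernelized and max-sliced variants.

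## 1 Introduction

Stein discrepancies compare a distribution $q$ with a target $p$ using only samples from $q$ and the score of $p$. To make them effective in high dimensions, Gong, Li and Hernández-Lobato (2021) introduced SSD, whose test functions have one-dimensional inputs. Their main theorem says that SSD is *valid*: under four regularity assumptions, it vanishes only when $q=p$. The proof inverts a Radon transform. For this, every test direction $g$ must be combined with a spanning set of score directions $r$.

Fewer slices can suffice. Liu et al. (2022) established validity for $r=g$, which uses one score direction per test direction. It is natural to expect that $r$ could be any reasonable function of $g$, for instance a learned one. To our knowledge, earlier work gives only sufficient conditions for particular choices. We give necessary and sufficient conditions, and they show that this expectation is false.

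- We give one sufficient condition that applies to arbitrary joint laws of $(r,g)$. It covers both choices above and does not require $q$ to have a density (Theorem 1).
- We determine exactly which laws with independent $r$ and $g$ are valid (Corollary 1.1).
- As our main result, we determine exactly which smooth acute rules $r=\rho(g)$ are valid when $D\ge3$: only the linear ones. Every other rule assigns zero discrepancy to some nearly singular pair that satisfies the assumptions of the original theorem (Theorem 2).

## 2 Background

### 2.1 Sliced Stein Discrepancy

Let $D\ge2$. Let $p$ be a positive $C^1$ density on $\mathbb R^D$ with score $s_p=\nabla\log p$, and let $q$ be a probability measure with $\mathbb E_q|s_p|<\infty$. A *slice* is a pair $(r,g)$ of unit vectors. Its Stein operator acts on $f:\mathbb R\to\mathbb R$ by
$$\mathcal A_{p,r,g}f(x)=(r\cdot s_p(x))\,f(g\cdot x)+(r\cdot g)\,f'(g\cdot x).$$
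Let $\mathcal F$ be the set of smooth $f$ with $|f|,|f'|\le1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel satisfying Assumption 2 in Appendix A, such as the Gaussian kernel. Put
$$S_{rg}=\sup_{f\in\mathcal F}\mathbb E_q[\mathcal A_{p,r,g}f],\qquad D_{rg}=\sup_{\|f\|_{\mathcal H}\le1}\mathbb E_q[\mathcal A_{p,r,g}f].$$
The original definition takes the first supremum over the Stein class of $q$. Under the original assumptions this class contains $\mathcal F$, so separation by $\mathcal F$ is the stronger statement.

### 2.2 Slicing Laws

A *slicing law* is a probability measure $\pi$ on $\mathbb S^{D-1}\times\mathbb S^{D-1}$. It defines SSD and its kernelized version,
$$S_\pi(q,p)=\mathbb E_\pi[S_{rg}],\qquad SK_\pi(q,p)=\mathbb E_\pi[D_{rg}^2].$$
The max-sliced versions replace $\mathbb E_\pi$ by a supremum over $\operatorname{supp}\pi$. All four quantities vanish together (Lemma 1), so we state results for $S_\pi$ only.

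We call $\pi$ **valid** if, for all $p,q$ as above, $S_\pi(q,p)=0$ holds exactly when $q=p$.

We call $\pi$ **blind** if, for every integer $N>D$ and every $\tau>0$, there are positive $C^N$ densities $p,q$ with bounded scores such that
$$p(x)+q(x)=O(|x|^{-N}),\qquad S_\pi(q,p)=0,\qquad \sup_B|q(B)-p(B)|>1-\tau.$$
Such pairs, with test functions in $\mathcal F$, satisfy Assumptions 1–4 of Gong, Li and Hernández-Lobato (2021). A blind law therefore fails even in their setting.

## 3 Valid Slicing Laws

### 3.1 A Sufficient Condition

We begin with the idea. For smooth $q$, the Stein operator tests the field
$$v=q\,(s_q-s_p)=p\,\nabla(q/p).$$
The slice $(r,g)$ reveals $r\cdot\hat v$ on the line through $g$, where $\hat v$ is the Fourier transform. With one score direction per line, $D-1$ components of $\hat v$ remain unseen, so Radon inversion is unavailable. Validity must come from the fact that $v$ is a positive multiple of a gradient. If the component along $Ag$ vanishes for every $g$, then $\operatorname{div}(A^Tv)=0$. This is an elliptic equation for $q/p$, and an energy estimate shows that $q/p$ is constant.

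To state the condition, collect the score directions available on each line:
$$R_\pi(g)=\operatorname{span}\{r:\ (r,g)\in\operatorname{supp}\pi\ \text{ or }\ (r,-g)\in\operatorname{supp}\pi\}.$$
We say that $\pi$ *covers all lines* if $R_\pi(g)\ne\{0\}$ for every unit vector $g$.

**Theorem 1** (Validity of general slicing laws). *Let $\pi$ be any slicing law.*

*(a) If there is a matrix $A$, not necessarily symmetric, such that*
$$g\cdot Ag>0\quad\text{and}\quad Ag\in R_\pi(g)\qquad\text{for all }g\in\mathbb S^{D-1},\tag{L}$$
*then $\pi$ is valid.*

*(b) If $\pi$ does not cover all lines, or if the score directions in its support do not span $\mathbb R^D$, then $\pi$ is blind.*

For a product law that escapes both obstructions in (b), condition (L) holds with $A=I$. This gives the first classification.

**Corollary 1.1** (Independent directions). *The law $p_r\otimes p_g$ is valid if $\operatorname{supp}p_r$ spans $\mathbb R^D$ and $\operatorname{supp}p_g\cup(-\operatorname{supp}p_g)=\mathbb S^{D-1}$. Otherwise it is blind.*

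Uniform $p_r$ and $p_g$ recover the original validity theorem without its conditions on the density of $q$, the score of $q$, or the Radon transform. The remaining condition $\mathbb E_q|s_p|<\infty$ is needed for the expectations with $f\equiv1$ to exist. Taking $p_r$ uniform on a basis gives the orthogonal-basis and max-sliced variants.

### 3.2 One Score Direction per Test Direction

By Theorem 1(b), a valid law needs at least one score direction on every line. We now consider laws with at most one. A *pairing* is a smooth map $\rho:\mathbb S^{D-1}\to\mathbb S^{D-1}$ with
$$\rho(-g)=-\rho(g),\qquad g\cdot\rho(g)>0.$$
Oddness means that $g$ and $-g$ give the same test. Positivity means that the derivative term in $\mathcal A_{p,r,g}$ never disappears. A pairing is *linear* if $\rho(g)=Ag/|Ag|$ for an invertible matrix $A$.

**Theorem 2** (Classification of pairings). *Let $D\ge3$, let $\rho$ be a pairing, and let $\pi$ be the law of $(\rho(g),g)$ for any random direction $g$. If $\pi$ covers all lines and $\rho$ is linear, then $\pi$ is valid. In every other case $\pi$ is blind.*

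Thus (L) is necessary and sufficient in this class too. Within the infinite-dimensional set of pairings, the valid ones form a family with $D^2-1$ parameters.

**Corollary 2.1** (Instability of $r=g$). *For $D\ge3$ and every $t>0$, the pairing $\rho(g)\propto(g_i+t g_i^3)_{i=1}^D$ gives a blind law, whatever the distribution of $g$.*

Indeed, this pairing fixes the coordinate directions and the direction of $(1,\dots,1)$. A linear pairing with this property is the identity, whereas $\rho$ moves the direction of $(1,2,0,\dots,0)$.

Gaussian targets cannot exhibit this loss of validity.

**Proposition 1** (Gaussian targets). *Let $\pi$ come from any pairing and cover all lines. If $p$ is Gaussian and $S_\pi(q,p)=0$, then $q=p$.*

**Remark 1.** The alternative "(L) or blind" does not extend to all slicing laws. Combine the score directions $e_2,\dots,e_D$ with all $g$, and add an atom at $(e_1,e_1)$. Then (L) fails, because it would force $e_1\cdot Ae_1=0$. For densities with bounded scores, however, the first family of slices forces $q/p=u(x_1)$, and the atom forces $u'=0$.

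## 4 Related Work

**Validity of Stein discrepancies.** Besides the original paper, the closest result is that of Liu et al. (2022). Their Grassmann discrepancy with rank-one projectors is the max-sliced case $r=g$, and they prove separation for $C^1$ densities. The flows of Hess-Childs, Slepčev and Xu (2026) use the same pairing. Gong, Zhang, Li and Hernández-Lobato (2021) show that, under analyticity assumptions, finitely many random slices almost surely separate a fixed pair. Their exceptional set depends on the pair, whereas we ask for one law that works for all pairs. Barp et al. (2024) removed the smoothness of $q$ for unsliced kernel Stein discrepancies. Our Lemma 1 is a sliced form of the Fourier representation of Wynne, Kasprzak and Duncan (2022).

**Elliptic equations.** After reduction to a stationary Fokker–Planck equation, Theorem 1(a) follows from a known uniqueness argument (Bogachev et al., 2015, Chapter 4). We include it for completeness. The main new work is the converse in Theorem 2.

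**Laminates and convex integration.** That converse adapts layered constructions from the theory of composites (Tartar, 1979; Milton, 2002). Absorbing an error into products of small, fast waves is an idea of Nash (1954), developed by Gromov (1986). Astala, Faraco and Székelyhidi (2008) used laminates to build irregular solutions of isotropic elliptic equations. Our constraint is nonlocal, and we need exact $C^N$ solutions, which we obtain by a final contraction argument. Lemma 3 is a differential version of the fundamental theorem of projective geometry.

## 5 Conclusion

Condition (L) guarantees validity for any slicing law. It is also necessary for independent directions and, when $D\ge3$, for pairings. A score direction learned as a smooth acute function of the test direction must therefore be linear if validity for all targets is required. We leave three cases open: nonlinear pairings in the plane, rules with $g\cdot\rho(g)=0$ somewhere, and a classification of all laws that includes Remark 1.

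## A Definitions and Assumptions

**Assumption 1** (Distributions). The target $p$ is a positive $C^1$ probability density, and $q$ is a Borel probability measure with $\mathbb E_q|s_p|<\infty$.

**Assumption 2** (Kernel). We have $k(s,t)=\int e^{i\omega(s-t)}d\Lambda(\omega)$, where $\Lambda$ is a finite symmetric positive measure on $\mathbb R$ with full support and finite second moment. This is used only for the kernelized variants.

We write $\langle x\rangle=(1+|x|^2)^{1/2}$. Dot products of complex vectors are bilinear. "Periodic" means $2\pi\mathbb Z^D$-periodic. A Fourier multiplier and its symbol are denoted by the same letter.

We extend a pairing by $\rho(\xi)=|\xi|\rho(\xi/|\xi|)$ and define
$$\Gamma(\xi)=\frac{\xi\,\rho(\xi)^T}{\xi\cdot\rho(\xi)},\qquad \xi\ne0.$$
This is the projection onto $\mathbb R\xi$ along $\rho(\xi)^\perp$. It is real, even, smooth and homogeneous of degree zero, and $\rho(\xi)^T(I-\Gamma(\xi))=0$.

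## B Proofs for General Slicing Laws

Define the continuous vector field
$$\Psi(\xi)=\mathbb E_q\big[(s_p(x)+i\xi)e^{i\xi\cdot x}\big].$$

**Lemma 1** (Fourier form). *Each of $S_\pi$, $SK_\pi$ and their max-sliced versions vanishes if and only if*
$$r\cdot\Psi(\omega g)=0\qquad\text{for all }(r,g)\in\operatorname{supp}\pi,\ \omega\in\mathbb R.\tag{1}$$

*Proof.* Fix a slice. The functional $f\mapsto\mathbb E_q[\mathcal A_{p,r,g}f]$ has the form $\int f\,d\mu_1+\int f'\,d\mu_2$ with finite signed measures $\mu_1,\mu_2$. Its value at $f(t)=e^{i\omega t}$ is $r\cdot\Psi(\omega g)$.

If $S_{rg}=0$, these values vanish, since $\mathcal F$ is symmetric and contains multiples of all sines and cosines. Conversely, if they vanish, then the functional vanishes on $C_c^\infty$ by Fourier inversion, and on $\mathcal F$ by cutting off and dominated convergence.

The space $\mathcal H$ consists of the functions $\int e^{i\omega t}c(\omega)d\Lambda(\omega)$ with $c(-\omega)=\overline{c(\omega)}$, with norm $\|c\|_{L^2(\Lambda)}$. Hence $D_{rg}^2=\int|r\cdot\Psi(\omega g)|^2d\Lambda(\omega)$.

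So $S_{rg}$ and $D_{rg}$ vanish on the same set of slices, namely those with $r\cdot\Psi(\omega g)=0$ for all $\omega$. This set is closed, so it has full $\pi$-measure exactly when it contains $\operatorname{supp}\pi$. ∎

### B.1 Proof of Theorem 1(a)

If $q=p$, then $\nabla p\in L^1$ and $\Psi(\xi)=\int\nabla(pe^{i\xi\cdot x})dx=0$.

Conversely, let $S_\pi(q,p)=0$. By (1) and (L), $(A\xi)\cdot\Psi(\xi)=0$ for all $\xi$. Fourier inversion gives
$$\int\big(\operatorname{div}(A\nabla\phi)+s_p\cdot A\nabla\phi\big)\,dq=0\qquad(\phi\in C_c^\infty).\tag{2}$$
That is, $\operatorname{div}(A^T\nabla q)=\operatorname{div}(A^Ts_p\,q)$ in distributions.

The operator on the left is elliptic with constant coefficients, so solutions gain two derivatives in the local $L^t$ Sobolev scale for $1<t<\infty$. The right side lies in $W^{-2,t}_{\rm loc}$ for $1<t<D/(D-1)$, so $q\in L^t_{\rm loc}$. Since $s_p$ is locally bounded, $q\in L^t_{\rm loc}$ implies $q\in W^{1,t}_{\rm loc}$. Alternating this implication with Sobolev embedding gives $q\in W^{1,2}_{\rm loc}$ after finitely many steps.

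Put $u=q/p\ge0$. Then (2) says that $\int p\,\nabla u\cdot A\nabla\phi=0$ for all compactly supported $\phi\in W^{1,2}$. Take $\phi=\zeta^2/(1+u)$ with $\zeta\in C_c^\infty$, and put $w=\log(1+u)$. We obtain
$$\int p\zeta^2\,\nabla w\cdot A\nabla w=2\int p\zeta\,\nabla w\cdot A\nabla\zeta.$$
By (L) and Cauchy–Schwarz, $\int p\zeta^2|\nabla w|^2\le C_A\int p|\nabla\zeta|^2$. Choose $\zeta=1$ on the ball of radius $R$ with $|\nabla\zeta|\le1/R$, and let $R\to\infty$. Then $\nabla w=0$, so $u$ is constant and $q=p$. ∎

### B.2 Proof of Theorem 1(b)

All our counterexamples come from the following lemma.

**Lemma 2** (From fields to densities). *Suppose that for each integer $N>D$ there are $P,U\in C^N(\mathbb R^D)$ such that:*

- *$0<P\le C\langle x\rangle^{-N-2}$, and $\nabla\log P$ is bounded;*
- *$U$ is nonconstant, and $\nabla U$ is bounded;*
- *$r\cdot\widehat{P\nabla U}(\omega g)=0$ for all $(r,g)\in\operatorname{supp}\pi$ and $\omega\in\mathbb R$.*

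*Then $\pi$ is blind.*

*Proof.* Fix $t_0<t_1<t_2$ in the interior of the range of $U$. For $K>1$, choose a smooth function $h\ge\langle t\rangle^{-2}/K$ such that:

- $h=\langle t\rangle^{-2}$ for $t\le t_0$, and $h=\langle t\rangle^{-2}/K$ for $t\ge t_2$;
- $h\ge\langle t\rangle^{-2}$ on $[t_0,t_1]$, and $\int_{t_0}^{t_1}h\ge K$.

Put $H(t)=\int_{t_0}^th$. The functions $h$, $h'/h$ and $H$ are bounded. Let $q$ and $p$ be the normalizations of
$$\tilde q=P/h(U),\qquad \tilde p=\tilde q\,e^{-H(U)}.$$
Since $|U|\le C\langle x\rangle$, these densities are $O(\langle x\rangle^{-N})$. They are positive and $C^N$, and their scores are bounded.

The field $q(s_p-s_q)=-q\,h(U)\nabla U$ is a constant multiple of $P\nabla U$. Integration by parts gives $\Psi(\xi)=\int q(s_p-s_q)e^{i\xi\cdot x}dx$, so (1) holds.

Finally, let $B=\{U\le t_1\}$. With constants $c,C>0$ independent of $K$,
$$\tilde q(B)\le C,\qquad cK\le\tilde q(B^c)\le CK,\qquad \tilde p(B)\ge c,\qquad \tilde p(B^c)\le CKe^{-K}.$$
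Thus $q(B)\to0$ and $p(B)\to1$ as $K\to\infty$. ∎

We now prove Theorem 1(b). If some $\theta\neq0$ is orthogonal to all score directions, take $P=\langle x\rangle^{-N-2}$ and $U=\theta\cdot x$.

Suppose instead that $R_\pi(n)=\{0\}$ for a unit vector $n$. The union of the lines $\mathbb Rg$ over $\operatorname{supp}\pi$ is closed, so it misses the balls $B(\pm n,\delta)$ for some $\delta>0$. Choose $\psi\ne0$ with $\hat\psi\in C_c^\infty(B(0,\delta/2))$, and take
$$P=|\psi|^2*\langle\cdot\rangle^{-N-2},\qquad U=\cos(n\cdot x).$$
Then $0<P\le C\langle x\rangle^{-N-2}$ and $|\nabla P|\le(N+2)P$. The spectrum of $P\nabla U$ lies in the two balls, so Lemma 2 applies. ∎

### B.3 Proof of Proposition 1

After a translation, $p=\mathcal N(0,\Sigma)$. Put $\psi(\xi)=e^{\xi\cdot\Sigma\xi/2}\,\mathbb E_q[e^{i\xi\cdot x}]$, which is $C^1$ by Assumption 1. Direct differentiation gives
$$\Psi(\xi)=ie^{-\xi\cdot\Sigma\xi/2}\,\Sigma^{-1}\nabla\psi(\xi).$$
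By (1), $\psi$ is constant along solutions of $\dot\xi=-\Sigma^{-1}\rho(\xi)$. Along these, $\frac d{dt}(\xi\cdot\Sigma\xi)=-2\xi\cdot\rho(\xi)\le-c\,\xi\cdot\Sigma\xi$, so $\xi(t)\to0$. Hence $\psi\equiv\psi(0)=1$ and $q=p$. ∎

## C Proof of Theorem 2

A linear pairing that covers all lines satisfies (L), and a law that misses a line is blind by Theorem 1(b). It remains to construct $P$ and $U$ as in Lemma 2 when $\rho$ is nonlinear. **Throughout this appendix, $D\ge3$ and $\rho$ is a nonlinear pairing.**

We first work with periodic fields. Call a pair $(E,v)$ of smooth real periodic vector fields *admissible* if their Fourier coefficients satisfy
$$\hat v(0)=0,\qquad\text{and}\qquad \hat E(k)\in\mathbb Ck,\quad \rho(k)\cdot\hat v(k)=0\quad\text{for }k\in\mathbb Z^D\setminus\{0\}.$$
Thus $E$ is the gradient of a linear function plus a periodic one, and $v$ is invisible to the slices.

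Section C.1 finds an admissible pair with $\rho(E)\cdot v>0$. Section C.2 modifies it until $v$ is nearly a positive multiple of $E$. Section C.3 makes $v$ decay and removes the error exactly.

### C.1 A Starting Pair

This is the only step that uses nonlinearity and $D\ge3$. Write $\rho'(\xi)$ for the Jacobian. Homogeneity gives $\rho'(\xi)\xi=\rho(\xi)$.

**Lemma 3** (Nonlinear pairings bend a line). *There are $\xi_0\ne0$ and $m\in\mathbb Z^D\setminus\{0\}$ such that $\rho(\xi_0)$, $\rho'(\xi_0)m$ and $\rho(m)$ are linearly independent.*

*Proof.* Independence is an open condition and is unchanged by scaling $m$. If the lemma fails, the three vectors are therefore dependent for all real $\xi_0,m\ne0$.

On the sphere, $\rho$ is homotopic to the identity because $g\cdot\rho(g)>0$, so it is onto. By Sard's theorem and homogeneity, the open set $\Omega=\{\xi:\rho'(\xi)\text{ is invertible}\}$ is nonempty. Dependence now gives
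$$\rho(m)\in\rho'(\xi)\operatorname{span}(\xi,m)\qquad(\xi\in\Omega,\ m\notin\mathbb R\xi).\tag{3}$$

Fix independent $\xi_1,\xi_2\in\Omega$ and put $F=\rho'(\xi_1)^{-1}\rho$. By (3) at $\xi_1$,
$$F(m)=\alpha(m)m+\beta(m)\xi_1\qquad(m\notin\mathbb R\xi_1),$$
where $\alpha,\beta$ are smooth and $\alpha$ is homogeneous of degree zero. Put $\alpha_0=\alpha(\xi_2)$, $a=\nabla\alpha(\xi_2)$ and $b=\nabla\beta(\xi_2)$. Then $a\cdot\xi_2=0$, and the invertible matrix $B=F'(\xi_2)$ acts by
$$Bm=\alpha_0m+(a\cdot m)\xi_2+(b\cdot m)\xi_1.$$
Since $D\ge3$, invertibility forces $\alpha_0\ne0$.

Let $m\notin\operatorname{span}(\xi_1,\xi_2)$. By (3) at $\xi_2$, we have $F(m)=B(sm+t\xi_2)$ for some $s,t$. In the basis $m,\xi_1,\xi_2$ of their span, the $\xi_2$-coefficient of $F(m)$ is zero. Hence $s(a\cdot m)+t\alpha_0=0$, and $\rho(m)$ is parallel to $Am$, where
$$A=\rho'(\xi_1)\,B\,(I-\xi_2a^T/\alpha_0).$$
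This matrix is invertible because $a\cdot\xi_2=0$. By continuity, $\rho(g)=\pm Ag/|Ag|$ on the whole sphere, and the sign is constant by connectedness. So $\rho$ is linear, a contradiction. ∎

**Lemma 4** (Starting pair). *There is an admissible pair with $E\ne0$ and $\rho(E)\cdot v>0$ everywhere.*

*Proof.* By Lemma 3, there are $b_1,b_2\perp\rho(m)$ with
$$b_1\cdot\rho(\xi_0)=b_2\cdot\rho'(\xi_0)m=1,\qquad b_2\cdot\rho(\xi_0)=b_1\cdot\rho'(\xi_0)m=0.$$
For $t=m\cdot x$ and small $a>0$, put
$$E=\xi_0+a\cos(t)\,m,\qquad v=\cos(t)\,b_2-\tfrac a2\cos(2t)\,b_1.$$
This pair is admissible. Taylor expansion gives, uniformly in $t$,
$$\rho(E)\cdot v=a\cos^2t-\tfrac a2\cos2t+O(a^2)=\tfrac a2+O(a^2)>0.\qquad∎$$

### C.2 Lamination

Call a smooth periodic matrix field $M$ *attainable* if, for every $\delta>0$, there are an admissible pair $(E,v)$ and a smooth periodic function $P>0$ such that
$$v\ne0\quad\text{and}\quad|PE-Mv|\le\delta|v|\qquad\text{everywhere}.$$

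**Lemma 5** (Removing a rank-one term). *Let $M$ be a smooth periodic field of invertible matrices, let $b$ be a smooth periodic function, and let $n\in\mathbb Z^D\setminus\{0\}$. Suppose that $\gamma:=\rho(n)\cdot M^{-1}n>0$ on $\operatorname{supp}b$. If $M'=M+b^2n\rho(n)^T$ is attainable, then so is $M$.*

*Proof.* Take $(E,v,P)$ for $M'$ with error $\delta$. On $\{\gamma>0\}$ define
$$c=\frac{\rho(n)\cdot v}{\gamma},\qquad v_\perp=v-cM^{-1}n,\qquad \theta(x,s)=1+\frac{b\sqrt{\gamma(2+b^2\gamma)}}{1+b^2\gamma}\cos s.$$
Then $\rho(n)\cdot v_\perp=0$ and $\theta>0$. The mean of $\theta$ in $s$ is $1$. Since $(1+\beta\cos s)^{-1}$ has mean $(1-\beta^2)^{-1/2}$, the mean of $1/\theta$ is $1+b^2\gamma$. Put
$$\tilde E=E+\Big(\frac1\theta-1-b^2\gamma\Big)\frac{c}{P}\,n,\qquad \tilde v=v+(\theta-1)v_\perp.$$
Outside $\operatorname{supp}b$, set $\theta=1$ and both increments equal to zero. All these functions are smooth.

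We have $M'v=Mv_\perp+(1+b^2\gamma)cn$ and $M\tilde v=\theta Mv_\perp+cn$. Therefore
$$P\theta\tilde E-M\tilde v=\theta\,(PE-M'v).$$
The map $v\mapsto v_\perp$ is a projection, so $v\mapsto\tilde v$ is inverted by replacing $\theta$ with $1/\theta$. Hence $|v|\le C|\tilde v|$ and
$$|P\theta\tilde E-M\tilde v|\le C\delta|\tilde v|,\tag{4}$$
where $C$ depends only on $M,b,n$ and $\rho$.

Now substitute $s=\lambda n\cdot x$ with $\lambda$ a large integer. To restore admissibility, apply the multiplier $\Gamma(k)$ to $\tilde E-E$ and the multiplier $I-\Gamma(k)$ to $\tilde v-v$, setting both multipliers to zero at $k=0$.

This changes the increments by $o(1)$ uniformly as $\lambda\to\infty$. Indeed, each increment has zero mean in $s$, so it is an absolutely convergent series
$$\sum_{k\in\mathbb Z^D,\ j\ne0}c_{kj}\,e^{i(k+\lambda jn)\cdot x}$$
with coefficients independent of $\lambda$. These are parallel to $n$ for $\tilde E-E$, and orthogonal to $\rho(n)$ for $\tilde v-v$. Since $\Gamma(k+\lambda jn)\to\Gamma(n)$, dominated convergence applies.

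The field $\tilde v$ is bounded away from zero independently of $\lambda$. For large $\lambda$, the corrected pair therefore satisfies (4) with $2C\delta$ in place of $C\delta$. As $\delta$ is arbitrary, $M$ is attainable. ∎

**Lemma 6** (Nearly scalar relations). *Every constant matrix $M_0$ sufficiently close to $I$ is attainable.*

*Proof.* Take $(E,v)$ from Lemma 4. Fix a constant $P$ so large that $y=PE-M_0v$ satisfies $y\ne0$ and $\rho(y)\cdot v>0$ for all $x$ and all $\|M_0-I\|\le1$. Write $\bar y=y/|y|$. By compactness, the constants below are uniform in $x$ and $M_0$.

For any small $\omega>0$, there is a finite decomposition
$$y=\sum_{i=1}^Ja_i^2n_i,\qquad \Big|\frac{n_i}{|n_i|}-\bar y\Big|\le\omega\ \text{ on }\operatorname{supp}a_i,$$
with $n_i\in\mathbb Z^D\setminus\{0\}$ and smooth periodic $a_i$. To obtain it, place $y(x_0)$ in the interior of a narrow cone generated by $D$ independent integer vectors. Near $x_0$, the coordinates of $y$ in that basis are smooth and positive. Patch these expansions using a smooth partition of unity of the form $\sum_l\psi_l^2=1$.

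For small $\omega$, we have $\rho(n_i)\cdot v\ge c|n_i|$ and $n_i\cdot\bar y\ge|n_i|/2$ on $\operatorname{supp}a_i$, with $c>0$ independent of $\omega$. Set $b_i=a_i/\sqrt{\rho(n_i)\cdot v}$, extended by zero, and
$$M_j=M_0+\sum_{i\le j}b_i^2\,n_i\rho(n_i)^T.$$
Then $PE=M_Jv$, so $M_J$ is attainable.

Moreover, $\sum_ib_i^2|n_i|^2\le c^{-1}\sum_ia_i^2|n_i|\le2|y|/c\le C$. At each point, therefore,
$$M_j=I+t\,\bar y\rho(\bar y)^T+O(\omega+\|M_0-I\|)\qquad\text{for some }t\in[0,C].$$
The matrices $I+t\bar y\rho(\bar y)^T$ have uniformly bounded inverses, and
$$\rho(\bar y)\cdot\big(I+t\bar y\rho(\bar y)^T\big)^{-1}\bar y=\frac{\bar y\cdot\rho(\bar y)}{1+t\,\bar y\cdot\rho(\bar y)}$$
is uniformly positive. So if $\omega$ and $\|M_0-I\|$ are small, every $M_{j-1}$ is invertible and $\rho(n_j)\cdot M_{j-1}^{-1}n_j>0$ on $\operatorname{supp}b_j$. Apply Lemma 5 for $j=J,\dots,1$. ∎

### C.3 An Exact Decaying Solution

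Fix $N>D$. Let $X$ be the space of scalar or vector functions on $\mathbb R^D$ whose derivatives up to order $N$ are bounded and whose $N$-th derivatives are uniformly $\frac12$-Hölder. Its norm $\|\cdot\|$ is the sum of the corresponding sup norms and Hölder seminorms.

Multiplication is bounded on $X$, and $\|K*f\|\le\|K\|_{L^1}\|f\|$. For $f\in X$, the dilation $f_\varepsilon(x)=f(\varepsilon x)$ satisfies $\|f_\varepsilon\|\to\|f\|_\infty$ as $\varepsilon\to0$.

A *weight* is a bounded smooth function $W>0$ such that $|\partial^\alpha W|\le C_\alpha W$ for all $\alpha$, and $W(x-y)\le C\langle y\rangle^LW(x)$ for some $L$.

**Lemma 7** (Slowly varying factors). *Let $Q$ be a multiplier with $|\partial^\alpha Q(\xi)|\le C_\alpha\langle\xi\rangle^{-|\alpha|}$ for all $\alpha$. Then $Q$ is bounded on $X$. If $h$ is a bounded smooth scalar function with bounded derivatives and $W$ is a weight, then for $0<\varepsilon\le1$,*
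$$\|Q(h_\varepsilon f)-h_\varepsilon Qf\|+\|W_\varepsilon^{-1}Q(W_\varepsilon f)-Qf\|\le C_{Q,h,W}\,\varepsilon\|f\|.$$

*Proof.* Operators with such symbols are bounded on Hölder spaces of positive noninteger order (Stein, 1993, Chapter VI, §5.3).

A dyadic decomposition of the symbol gives $Qf=\sum_{j\ge0}K_j*f$, where $|K_j(y)|\le C_l2^{jD}\langle2^jy\rangle^{-l}$ for every $l$. Each of the two differences equals
$$\sum_j\int K_j(y)\,k_y(x)\,f(x-y)\,dy,$$
with $k_y(x)=h_\varepsilon(x-y)-h_\varepsilon(x)$ or $k_y(x)=W_\varepsilon(x-y)/W_\varepsilon(x)-1$, respectively. By the fundamental theorem of calculus, $\|k_y\|\le C\varepsilon|y|\langle y\rangle^L$. Finally, $\int|K_j(y)||y|\langle y\rangle^Ldy\le C2^{-j}$, which is summable. ∎

We now construct $P$ and $U$. Three small parameters $\kappa,\eta,\varepsilon$ will be chosen in that order.

**Step 1: Operators.** Fix a smooth real even function $\varphi$, supported in the unit ball and equal to $1$ near $0$. For $0<\kappa<1/4$, define the multipliers
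$$\Pi=\varphi(\xi/\kappa),\qquad \Gamma_\kappa=(1-\Pi)\Gamma,\qquad T=(1-\Pi)(I-\Gamma),\qquad G=(1-\Pi)\frac{\rho(\xi)^T}{i\,\xi\cdot\rho(\xi)}.$$
They preserve real functions, and Lemma 7 applies to them. We have $\nabla G=\Gamma_\kappa$ and $\rho(\xi)^TT(\xi)=0$. The norm of $\Pi$ on $X$ is bounded independently of $\kappa$.

Choose finitely many $n_j\in\mathbb Z^D\setminus\{0\}$, with $n_j\ne\pm n_k$ for $j\ne k$, such that the vectors $\Gamma(n_j)\nu$ span $\mathbb R^D$ for every unit vector $\nu$. This is possible by compactness, because $\Gamma(n)\nu$ is a nonzero multiple of $n$ whenever the direction of $n$ is near $\nu$. The maps
$$L_j(\nu)=\Big(\sum_k\Gamma(n_k)\nu\nu^T\Gamma(n_k)^T\Big)^{-1}\Gamma(n_j)\nu$$
are smooth on the sphere and satisfy
$$\sum_j(L_j(\nu)\cdot y)\,\Gamma(n_j)\nu=y\qquad(y\in\mathbb R^D).\tag{5}$$

**Step 2: A decaying approximate solution.** Put
$$\sigma=I-\frac{\eta^2}2\sum_j\Gamma(n_j).$$
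For small $\eta$, the matrix $\sigma^{-1}$ is attainable by Lemma 6. Taking $\delta$ small, we get an admissible pair $(E,v)$ and a smooth periodic $P_0>0$ such that $\ell=|E|>0$ and, with $\nu=E/\ell$,
$$\|v/(P_0\ell)-\sigma\nu\|_\infty\le\eta^3/2.$$

Let $\chi(x)=\langle\mu x\rangle^{-N-2}$ and $V=T(\chi v)$. Admissibility gives $Tv=v$, so $\|V/\chi-v\|=O(\mu)$ by Lemma 7. Fixing $\mu$ small, we obtain
$$V=W(\sigma\nu+w),\qquad W=\chi P_0\ell,\qquad w\in X,\qquad \|w\|_\infty<\eta^3.$$
The function $W$ is a weight.

Now replace $V,W,\ell,\nu,w$ by their dilations by $\varepsilon$, keeping the same names. We still have $\rho(\xi)\cdot\hat V(\xi)=0$, and $\ell\nu=\nabla U_0$ for a smooth function $U_0$.

Below, $C$ depends only on $\rho,N,\varphi$ and the $n_j$, while $C_\kappa$ may also depend on $\kappa$. The notation $o(1)$ refers to $\varepsilon\to0$ with all earlier choices fixed. For small $\varepsilon$,
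$$\|\nu\|+\|L_j(\nu)\|\le C,\qquad \|w\|\le\eta^3,\qquad \|\nabla\log\ell\|=o(1).$$

**Step 3: The equation.** For a scalar function $a\in X$ and a vector field $z\in X$, put
$$P=(1+a)W/\ell,\qquad U=U_0-\ell\,Gz.$$
We will solve
$$P\nabla U=V+T(Wz).\tag{6}$$
We have $P\nabla U=W(1+a)(\nu-\Gamma_\kappa z-(Gz)\nabla\log\ell)$ and $T=I-\Pi-\Gamma_\kappa$. So (6) is equivalent to $\Phi=0$, where
$$\Phi=z-\Pi z-(I-\sigma)\nu-a\nu+a\Gamma_\kappa z+w+\mathcal E,$$
$$\mathcal E=W^{-1}T(Wz)-Tz+(1+a)(Gz)\nabla\log\ell.$$

The term $z-\Pi z$ cannot correct low frequencies. We produce those through the product $a\Gamma_\kappa z$. With $c_j=\cos(n_j\cdot x)$, express $a$ and $z$ in terms of one unknown vector field $f\in X$:
$$\beta_j=L_j(\nu)\cdot\Pi f,\qquad \alpha_j=\eta+\beta_j/\eta,\qquad a=\sum_j\alpha_jc_j,$$
$$Z=\sum_{j,k}\alpha_j\alpha_k\big(c_jc_k-\tfrac12\delta_{jk}\big)\Gamma(n_k)\nu,\qquad z=f+a\nu-Z.$$
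Also put
$$\Delta=\sum_k\big(\Gamma_\kappa-\Gamma(n_k)\big)(\alpha_kc_k\nu),\qquad Y=\frac1{2\eta^2}\sum_j\beta_j^2\,\Gamma(n_j)\nu.$$
Expanding $\alpha_j^2$ and using (5) gives
$$a\Gamma_\kappa(a\nu)=a\Delta+Z+\tfrac12\sum_j\alpha_j^2\Gamma(n_j)\nu=a\Delta+Z+(I-\sigma)\nu+\Pi f+Y.$$
Substituting this into $\Phi$, we find $\Phi=f+\mathcal R(f)$, where
$$\mathcal R(f)=Y+a\Gamma_\kappa(f-Z)+a\Delta-\Pi(a\nu-Z)+\mathcal E+w.\tag{7}$$

**Step 4: Contraction.** Work on the ball $\|f\|\le\eta^{5/2}$, and write $\operatorname{Lip}$ for the Lipschitz constant in $f$ on this ball. The definitions give
$$\|\alpha_j\|+\|a\|\le C\eta,\qquad \operatorname{Lip}\alpha_j+\operatorname{Lip}a\le C/\eta,\qquad \|Z\|\le C\eta^2,\qquad \operatorname{Lip}Z\le C.$$
We estimate the terms of (7) in order.

1. The term $Y$ vanishes at $f=0$, and $\operatorname{Lip}Y\le C\eta^{1/2}$.

2. The term $a\Gamma_\kappa(f-Z)$ has norm at most $C_\kappa\eta^3$ at $f=0$. Its Lipschitz constant is at most $C_\kappa\eta$.

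3. Write $Q_k=\Gamma_\kappa-\Gamma(n_k)$. Then $Q_k(c_ky)=0$ for every constant vector $y$. For a vector field $F\in X$,
$$Q_k(e^{\pm in_k\cdot x}\Pi F)=e^{\pm in_k\cdot x}K^\pm*F,\qquad \widehat{K^\pm}(\xi)=\big(\Gamma(\xi\pm n_k)-\Gamma(n_k)\big)\varphi(\xi/\kappa).$$
The function $\xi\mapsto\widehat{K^\pm}(\kappa\xi)$ is supported in the unit ball, and it and each of its derivatives are $O(\kappa)$. Hence $\|K^\pm\|_{L^1}\le C\kappa$. By Lemma 7, the entries of $\nu$ and $L_k(\nu)$ commute with $Q_k$ up to operators of norm $o(1)$. So the affine map $f\mapsto\Delta$ satisfies $\|\Delta(0)\|=o(1)$ and $\operatorname{Lip}\Delta\le C\kappa/\eta+o(1)$. It follows that $a\Delta$ is $o(1)$ at $f=0$ and that $\operatorname{Lip}(a\Delta)\le C\kappa+o(1)$.

4. Neither $c_j$ nor $c_jc_k-\frac12\delta_{jk}$ has a constant term. So each component of $a\nu-Z$ is a finite sum of terms $h_\varepsilon e^{in\cdot x}F$. Here $h$ is smooth and periodic, $n\in\mathbb Z^D\setminus\{0\}$, and $F$ is a product of at most two components of $\Pi f$. The spectrum of $e^{in\cdot x}F$ lies within $2\kappa$ of $n$, so $\Pi(e^{in\cdot x}F)=0$. By Lemma 7, the norm and the Lipschitz constant of $\Pi(a\nu-Z)$ are both $o(1)$.

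5. The norm and the Lipschitz constant of $\mathcal E$ are $o(1)$, by Lemma 7 and the bound on $\nabla\log\ell$.

6. The term $w$ does not depend on $f$, and $\|w\|\le\eta^3$.

Altogether,
$$\|\mathcal R(0)\|\le C_\kappa\eta^3+o(1),\qquad \operatorname{Lip}\mathcal R\le C(\kappa+\eta^{1/2})+C_\kappa\eta+o(1).$$
Choose $\kappa$, then $\eta$, then $\varepsilon$ so small that $\|\mathcal R(0)\|\le\frac12\eta^{5/2}$ and $\operatorname{Lip}\mathcal R\le\frac12$. Then $-\mathcal R$ is a contraction of the ball into itself. Its fixed point satisfies $\Phi=0$, so (6) holds.

**Step 5: Verification.** We may take $\eta$ and $\varepsilon$ small enough that also
$$\|a\|_\infty\le\tfrac12,\qquad \|\nabla U/\ell-\nu\|_\infty\le C_\kappa\eta+o(1)\le\tfrac12.$$
Then $P,U\in C^N$ and $0<P\le\text{const}\cdot\langle x\rangle^{-N-2}$. Both $\nabla\log P$ and $\nabla U$ are bounded, and $\nabla U$ never vanishes.

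The field $Wz$ is integrable, so (6) gives
$$\rho(\xi)\cdot\widehat{P\nabla U}(\xi)=\rho(\xi)\cdot\hat V(\xi)+\rho(\xi)^TT(\xi)\widehat{Wz}(\xi)=0\qquad(\xi\ne0).$$
Since $\rho(\omega g)=\omega\rho(g)$, we have $\rho(g)\cdot\widehat{P\nabla U}(\omega g)=0$ for all $g$ and all $\omega\ne0$, and by continuity also for $\omega=0$.

All hypotheses of Lemma 2 hold, and $N>D$ was arbitrary. Hence $\pi$ is blind, which completes the proof of Theorem 2. ∎
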